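\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\he}{\widehat{e}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\oq}{\overline{q}}

\begin{document}
\title{A Short Proof of the Error Estimate for\\ Data-Driven Nonparametric Likelihood Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we revisit the error estimate of Jiang and Harlim for likelihood functions expanded in a basis that is orthonormal with respect to the sampling density of the training data. Their theorem bounds the mean and the variance of the $L^2$ error, states that both vanish in an iterated limit, and asserts that the two limits do not commute. We read all of these statements from one identity, which is a three-line instance of the classical risk formula for orthogonal series estimators. The reproducing kernel hypothesis of the original theorem is not needed. The identity also shows that the sampling term $MK/N$ is exact up to $M^2/N$, where $M$, $K$, and $N$ count the training parameters, the basis functions, and the samples per parameter. As a supplement, we examine the reversed limit for the mean and for the variance separately.
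\end{abstract}

\noindent\textbf{Keywords.} nonparametric likelihood function, orthogonal series estimator, weighted Hilbert space, mean integrated squared error

\section{Introduction}

Bayesian estimation of a parameter $\theta$ from an observation $y$ requires the likelihood $p(y|\theta)$, and for many dynamical models this density can be sampled but not evaluated. One remedy is to simulate $N$ observations at each of $M$ training parameters $\theta_1,\ldots,\theta_M$ and to fit an expansion with $K$ basis functions. The practical question is then how large $N$ has to be.

Jiang and Harlim \cite{JH} answered this question for an expansion derived from kernel embeddings of conditional distributions \cite{Song,BH}. Their main result, \cite[Theorem 3.6]{JH}, concerns bases that are orthonormal with respect to the density of the pooled training data. For any such basis, sampling contributes at most $MK/N$ to the mean square error. They arrive at this result through a proposition on consistency of the coefficients, a theorem for arbitrary bases, and a proposition on finiteness of variances.

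Two other lines of work are closely related. The first is orthogonal series density estimation, which goes back to \v{C}encov \cite{Cencov}; see also \cite{Schwartz,KT}. There, Parseval's identity expresses the mean square error as a tail of squared coefficients plus a sum of coefficient variances. The second is the spectral series method of Izbicki, Lee, and Schafer \cite{ILS}, who expand the ratio of the likelihood to the marginal density in a basis orthonormal for that marginal. Their analysis also covers the estimation of the basis, and yields rates in probability under smoothness and spectral gap assumptions. Related bounds for polynomial bases and dependent samples are given in \cite{ZHL}. We know of no later proof of the theorem in \cite{JH}.

In this note, we observe that for the data-driven weight the classical formula can be evaluated exactly. If $\he$ is the error and $s_k$ is the sum over the training parameters of the squared $k$th coefficients, then
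\[
(\E\he)^2+\Var\he=\sum_{k>K}s_k+\frac1N\sum_{k\le K}(M-s_k),\qquad \sum_{k\ge 1}s_k\le M^2 .
\]
The left side accounts for the mean and the variance together, and the right side displays both iterated limits. None of the three preliminary results of \cite{JH} is required, and neither is the reproducing kernel Hilbert space (RKHS). The identity also proves that the limits do not commute. In \cite{JH} this is inferred from an upper bound, which by itself cannot establish it.

We should be plain about the extent of the simplification. The mechanism is \v{C}encov's, and the idea of summing over the training parameters before using orthonormality is that of \cite{JH}. For the two upper bounds alone, our argument is a compression of theirs rather than a different method, and we do not claim to shorten the textbook calculation for a single density. The gain is that one calculation, kept as an equality, proves the entire theorem under fewer hypotheses.

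The remaining sections are arranged as follows. Section~\ref{sec:setup} defines the estimator. Section~\ref{sec:error} treats arbitrary bases, then the data-driven basis, and then the reversed limit of the mean. The main result is Theorem~\ref{thm:main}, whose proof uses no other result of this note. Section~\ref{sec:conclusion} gives a summary, and the Appendix contains two examples on the variance.

\section{Conditional Density Estimation via Weighted Hilbert Spaces}\label{sec:setup}

Let $\cN\subseteq\mathbb{R}^n$ be a smooth manifold of dimension $d\ge1$ with volume form $dV$, and write $p_j=p(\cdot|\theta_j)$ for $j=1,\ldots,M$. For each $j$, let $y_{1,j},\ldots,y_{N,j}$ be i.i.d.\ with density $p_j$. Samples with different $j$ may be dependent.

A \emph{weight} is a measurable function $q:\cN\to[0,\infty)$ such that each $p_j$ vanishes almost everywhere on $\{q=0\}$. All integrals are taken over $\{q>0\}$. Let $\{\psi_k\}_{k\ge1}$ be a complete orthonormal basis of the real space $L^2(\cN,q)$, whose inner product is $\langle f,g\rangle_q=\int fg\,q\,dV$.

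As in \cite[Section 3]{JH}, we take functions $\varphi_1,\ldots,\varphi_M$ of the parameter such that the matrix $[M^{-1/2}\varphi_l(\theta_j)]_{j,l}$ is orthogonal. With $K$ denoting the number called $K_1$ there, the estimator is
\[
\widehat p(y|\theta)=\sum_{k=1}^K\sum_{l=1}^M C_{kl}\,\varphi_l(\theta)\,\psi_k(y)\,q(y),\qquad
C_{kl}=\frac1{MN}\sum_{r=1}^M\sum_{i=1}^N\psi_k(y_{i,r})\,\varphi_l(\theta_r).
\]
Since $\sum_l\varphi_l(\theta_r)\varphi_l(\theta_j)=M\delta_{rj}$, at a training parameter this reads
\begin{equation}\label{eq:est}
\widehat p_j:=\widehat p(\cdot|\theta_j)=\sum_{k\le K}\hc_{jk}\,\psi_k\,q,\qquad
\hc_{jk}=\frac1N\sum_{i=1}^N\psi_k(y_{i,j}).
\end{equation}

\section{Error estimation}\label{sec:error}

In this section, we study the error
\[
\he=\Big(\sum_{j=1}^M\int(p_j-\widehat p_j)^2q^{-1}\,dV\Big)^{1/2}.
\]
When $p_j/q\in L^2(\cN,q)$ for every $j$, we write
\[
c_{jk}=\langle p_j/q,\psi_k\rangle_q=\E\psi_k(y_{1,j}),\qquad
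s_k=\sum_{j=1}^Mc_{jk}^2,\qquad T_K=\sum_{k>K}s_k .
\]
The convergence ``as $K_1\to\infty$ and then $N\to\infty$'' in \cite{JH} means, as the proof there shows, that $K$ is chosen first and $N$ is then taken large depending on $K$. In symbols,
\begin{equation}\label{eq:lim}
\lim_{K\to\infty}\limsup_{N\to\infty}\E\he=0
\quad\text{and}\quad
\lim_{K\to\infty}\limsup_{N\to\infty}\Var\he=0 .
\end{equation}
We say that the limits \emph{do not commute} if statement \eqref{eq:lim} becomes false when $K$ and $N$ are exchanged.

\subsection{Error estimation for an arbitrary weight}

For comparison, we first record the classical formula. It contains the two bounds of \cite[Theorem 3.2]{JH}, because both terms on its left side are nonnegative.

\begin{theorem}\label{thm:general}
Suppose that $p_j/q\in L^2(\cN,q)$ and $\Var\psi_k(y_{1,j})<\infty$ for all $j$ and $k$. Then
\[
(\E\he)^2+\Var\he=T_K+\frac1N\sum_{k\le K}\sum_{j=1}^M\Var\psi_k(y_{1,j}),
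\]
and \eqref{eq:lim} holds.
\end{theorem}

\begin{proof}
Parseval's identity for the functions $(p_j-\widehat p_j)/q$ gives
\begin{equation}\label{eq:parseval}
\he^{\,2}=T_K+\sum_{k\le K}\sum_{j=1}^M(\hc_{jk}-c_{jk})^2 .
\end{equation}
Take expectations, noting that $\hc_{jk}$ is the average of $N$ i.i.d.\ variables with mean $c_{jk}$. The result tends to $T_K$ as $N\to\infty$, and $T_K$ is the tail of a convergent series.
\end{proof}

\subsection{Error estimation for the data-driven weight}

We now take as weight the density of the pooled training data,
\[
\oq=\frac1M\sum_{j=1}^Mp_j .
\]
The following result contains \cite[Theorem 3.6]{JH}, and we prove it directly from \eqref{eq:est}.

\begin{theorem}\label{thm:main}
Let $p_1,\ldots,p_M$ be arbitrary probability densities, let $q=\oq$, and let $\{\psi_k\}$ be any complete orthonormal basis of $L^2(\cN,\oq)$. Then
\begin{equation}\label{eq:bounds}
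\E\he\le\Big(T_K+\frac{MK}N\Big)^{1/2},\qquad \Var\he\le T_K+\frac{MK}N,
\end{equation}
and \eqref{eq:lim} holds. For each fixed $N$, we have $(\E\he)^2+\Var\he\to\infty$ as $K\to\infty$, so the limits do not commute.
\end{theorem}

\begin{proof}
Since $p_j\le M\oq$, we have $\int p_j^2\,\oq^{\,-1}dV\le M$. Thus $p_j/\oq\in L^2(\cN,\oq)$ and $\sum_ks_k\le M^2$; in particular, $T_K\to0$. Using in turn Parseval's identity, the variance of a sample mean, and $\sum_j\int\psi_k^2p_j\,dV=M\int\psi_k^2\,\oq\,dV=M$, we obtain
\begin{align}
(\E\he)^2+\Var\he=\E\he^{\,2}
&=T_K+\sum_{k\le K}\sum_{j=1}^M\E(\hc_{jk}-c_{jk})^2\notag\\
&=T_K+\frac1N\sum_{k\le K}\sum_{j=1}^M\Big(\int\psi_k^2p_j\,dV-c_{jk}^2\Big)\notag\\
&=T_K+\frac1N\sum_{k\le K}(M-s_k).\label{eq:identity}
\end{align}
The last expression is at most $T_K+MK/N$, which gives \eqref{eq:bounds} and \eqref{eq:lim}. It is at least $(MK-M^2)/N$, which gives the divergence.
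\end{proof}

\begin{remark}
By \eqref{eq:identity}, the bound $T_K+MK/N$ exceeds $\E\he^{\,2}$ by at most $M^2/N$. If $T_K\le\varepsilon/2$, then the rule $N\ge2MK/\varepsilon$ of \cite{JH} guarantees $\E\he^{\,2}\le\varepsilon$. Conversely, $\E\he^{\,2}\le\varepsilon$ forces $N\ge M(K-M)/\varepsilon$. For $K\ge2M$, the threshold $2MK/\varepsilon$ is therefore within a factor of four of what this estimator needs.
\end{remark}

\begin{remark}
Equation \eqref{eq:parseval} gives $\he\ge\sqrt{T_K}$, so $(\E\he)^2\ge T_K$. Subtracting this from \eqref{eq:identity} improves the second bound in \eqref{eq:bounds} to $\Var\he\le MK/N$.
\end{remark}

\subsection{The mean error in the reversed limit}

Theorem~\ref{thm:main} shows that the mean and the variance cannot both vanish in the reversed limit. We add that the mean always diverges, whatever the weight. This also supplies the non-commutativity asserted for arbitrary bases in \cite[Theorem 3.2]{JH}.

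The reason is a familiar one: the untruncated series represents a sum of point masses at the observations \cite[Section 2.7]{Silverman}. For $N=1$, the statement amounts to the fact, usually attributed to Orlicz, that $\sum_k\psi_k^2=\infty$ almost everywhere for a complete system. We give a direct proof for all $N$.

\begin{proposition}\label{prop:mean}
Let $q$ be any weight with $p_j/q\in L^2(\cN,q)$ for all $j$, and fix $N$. As $K\to\infty$, we have $\he\to\infty$ almost surely and $\E\he\to\infty$.
\end{proposition}

\begin{proof}
Put $R=(\sum_{k\ge1}\hc_{1k}^{\,2})^{1/2}\in[0,\infty]$. Let $\delta>0$, let $A$ be a measurable set with $\int_Aq\,dV\le\delta$, and let $f_L=\sum_{k\le L}\langle 1_A,\psi_k\rangle_q\psi_k$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\frac1N\sum_{i=1}^Nf_L(y_{i,1})=\sum_{k\le L}\langle1_A,\psi_k\rangle_q\,\hc_{1k}\le R\sqrt\delta .
\]
A subsequence of $f_L$ converges to $1_A$ almost everywhere for $q\,dV$, and hence almost surely at the sample points. Therefore $1_A(y_{1,1})\le NR\sqrt\delta$ almost surely.

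Since $d\ge1$, countably many such sets $A$ cover $\cN$: for each integer $m\ge1$, intersect $\{q\le m\}$ with the members of a countable cover by coordinate balls of volume at most $\delta/m$. One of these sets contains $y_{1,1}$, so $1\le NR\sqrt\delta$ almost surely. Letting $\delta\to0$ along a sequence gives $R=\infty$ almost surely. As $\sum_kc_{1k}^2<\infty$, equation \eqref{eq:parseval} shows that $\he\to\infty$ almost surely, and Fatou's lemma gives $\E\he\to\infty$.
\end{proof}

No such statement holds for the variance alone. The Appendix shows that its reversed limit is zero for one basis and infinite for another.

\section{Conclusion}\label{sec:conclusion}

We have derived the data-driven error theorem of \cite{JH} from the single identity \eqref{eq:identity}. In the mean square error, a discarded mode costs $s_k$ and a retained mode costs $(M-s_k)/N$. The bounds, the convergence, and the failure of the reversed limit all follow because the $s_k$ are nonnegative and summable.

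The scope is that of the original theorem. The weight and the basis are treated as known, the samples at each parameter are independent, and the error is measured at the training parameters. Estimating the basis from data, for instance by diffusion maps, causes a further error that is not considered here.

\appendix

\section{Additional Results on the Variance}

The two examples below are not used in the proofs above. In both, $M=1$, $\cN=[0,1]$, and $p_1=\oq=1$. We write $y_i=y_{i,1}$ and $a=\sqrt{(K-1)/N}$, with $K\ge2$. In each case $p_1$ is a finite combination of basis functions, so the RKHS hypothesis of \cite{JH} would not exclude the example.

\subsection*{Example I: The variance vanishes in both orders}

Take the basis $1,\ \sqrt2\cos2\pi y,\ \sqrt2\sin2\pi y,\ \sqrt2\cos4\pi y,\ldots$, and set $h(y,y')=\sum_{k=2}^K\psi_k(y)\psi_k(y')$. By \eqref{eq:parseval},
\[
\he^{\,2}-a^2=\frac1{N^2}\sum_i\big(h(y_i,y_i)-(K-1)\big)+\frac2{N^2}\sum_{i<i'}h(y_i,y_{i'}).
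\]
Pairing sines with cosines gives $|h(y,y)-(K-1)|\le1$, so the first term is at most $1/N$ in absolute value. The variables $h(y_i,y_{i'})$ with $i<i'$ have second moment $K-1$. They are mutually orthogonal, since $h$ integrates to zero in each argument. Hence
\[
\big(\E(\he^{\,2}-a^2)^2\big)^{1/2}\le\frac{1+\sqrt{2(K-1)}}N\le\frac{(1+\sqrt2)\,a}{\sqrt N}.
\]
Because $|\he-a|\le|\he^{\,2}-a^2|/a$, it follows that $\Var\he\le\E(\he-a)^2\le6/N$ for every $K\ge2$. Thus $\lim_{N\to\infty}\limsup_{K\to\infty}\Var\he=0$.

\subsection*{Example II: The variance diverges in the reversed order}

For each of the intervals $I=[0,\frac12)$ and $I=[\frac12,1]$, take the functions $\sqrt2\,1_I$ and $2\cos(2\pi my)1_I$, $m\ge1$. Together they form a complete orthonormal basis, and each is bounded by $2$ in absolute value. Enumerate them so that the functions on the right half receive the indices $1,4,9,\ldots$

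Fix $N$ and let $\sigma^2=\Var\he$. With probability $2^{-N}$, all samples lie in the right half. On that event $\sum_{k\le K}\hc_{1k}^{\,2}\le4\sqrt K$, and the triangle inequality gives $\he\le b:=1+2K^{1/4}$. Consequently $\sigma\ge2^{-N/2}(\E\he-b)$. Combining this with \eqref{eq:identity}, we find
\[
\sqrt{(K-1)/N}\le\big((\E\he)^2+\sigma^2\big)^{1/2}\le\E\he+\sigma\le1+2K^{1/4}+(1+2^{N/2})\,\sigma .
\]
Therefore $\Var\he\to\infty$ as $K\to\infty$, for every $N$.

\end{document}
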